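# SMGO-Δ in the Long Run: Convergence Rates Set by the Arithmetic of the Search Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box optimizer can be made globally convergent by rewarding candidate points for the time they have waited. We ask what rate this device delivers in the Set Membership algorithm SMGO-Δ, and find that the answer depends on the arithmetic of the search set. On the $D$-dimensional cube with rational data, the fill distance of the first $n$ samples has exact order $n^{-1/D^2}$. On a polytope it is $\exp(-\Theta((\log n)^{1/(m+1)}))$, where $m$ is a transcendence degree computed from the facet normals. On a ball, or any set with a strictly convex piece of boundary, it is $(\log n)^{-\Theta(1)}$. These laws hold for every value of the risk parameter, however small the weight of the age, and they are attained by the optimality gap of linear costs. We also prove that the same candidate points give the optimal rate $n^{-1/D}$ on every convex search set, once the age is replaced by the squared distance to the samples.

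## 1. Introduction

When a design can be assessed only by experiment or simulation, an optimizer has to choose each test from the outcomes of the earlier ones. For Lipschitz problems, the usual route to a convergence guarantee is to show that the tests become dense in the search set. The worth of such a guarantee depends on how fast they do so.

The algorithm SMGO-Δ of Sabug, Ruiz and Fagiano [1] obtains density in an unusual way. It builds its candidate points from its own samples, by subdividing the segments between them and the coordinate rays from them to the boundary. It then adds to the merit of each candidate a term that grows with its age. However, $n$ samples create on the order of $n^2$ candidates, and only one is tested per iteration. The resulting delay depends on how often different constructions give the same point, which is an arithmetic question.

### Previous work

SMGO-Δ rests on the Set Membership bounds of [4]. It extends the unconstrained method [2], and the approach was later adapted to time-varying problems [3]. The convergence theorem of [1] is qualitative. Remark 3 there warns that the age may override the rest of the merit, and recommends a small weight. We know of no rate for the algorithm.

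Rates are known for other methods, such as expected improvement [6], and the minimax order for Lipschitz costs is $n^{-1/D}$ [5]. Pronzato and Zhigljavsky [7] show that this covering order is achieved whenever each new sample is within a constant factor of being the most remote point. To use their argument, one has to prove that the candidates contain such a point. For midpoints and the convex hull of the samples, this is the theory of approximately convex sets [8]. We need it for arbitrary grids and for the whole search set.

Our counting arguments have relatives in combinatorial geometry. Cooper and Walters [9] proved that iterated point–line constructions grow doubly exponentially. Konyagin and Łaba [10] showed that algebraic and transcendental slopes behave differently for distance sets in polygonal norms. Our upper count for polytopes uses their idea of polynomials with bounded degree and coefficients (see also [11]). For curved sets we use the incidence method of Elekes, Nathanson and Ruzsa [12].

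### Contributions of this work

- We show that SMGO-Δ eventually becomes a first-in, first-out queue.
- We determine its rate on cubes, on all polytopes, and on curved sets, with upper and lower bounds (Table 1). For instance, the rate is polynomial on a square rotated by one degree, but not on a square rotated by one radian.
- We prove that the candidates always contain a nearly most remote point, up to a factor polynomial in $D$ and in the aspect ratio. Changing one term of the merit then gives the optimal rate.

| Search set | With the age term | With the distance term |
|---|---|---|
| Cube, rational data | $\Theta(n^{-1/D^2})$ | $\Theta(n^{-1/D})$ |
| Polytope, algebraic normals | $n^{-\Theta(1)}$ | $\Theta(n^{-1/D})$ |
| Polytope, transcendence degree $m$ | $\exp(-\Theta((\log n)^{1/(m+1)}))$ | $\Theta(n^{-1/D})$ |
| Strictly convex piece of boundary | $(\log n)^{-\Theta(1)}$ | $\Theta(n^{-1/D})$ |

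*Table 1: Fill distance after $n$ evaluations (Theorems 1 and 3).*

Sections 2 and 3 fix the problem and the algorithm. Section 4 derives the rates, Section 5 treats the modified merit and implementation issues, and Section 6 concludes.

## 2. Problem Statement

A cost $f$ is to be minimized over $\mathcal X\subset\mathbb R^D$ under the constraints $g_s\ge0$, $s=1,\dots,S$. Evaluations and arithmetic are exact.

**Assumption 1.** $\mathcal X$ is compact and convex with nonempty interior. The functions $f$ and $g_s$ are Lipschitz in the Euclidean norm, with constants $\gamma$ and $\rho_s$.

**Assumption 2.** The feasible set $\mathcal G=\{x\in\mathcal X: g_s(x)\ge 0\ \forall s\}$ is nonempty and is the closure of its interior.

Assumption 2 is stronger than its counterpart in [1]. It excludes isolated feasible points, which dense sampling need not find.

For a finite nonempty $A\subset\mathcal X$, the *fill distance* is
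$$\delta(A)=\max_{x\in\mathcal X}\operatorname{dist}(x,A).$$
Let $X_n=\{x^{(1)},\dots,x^{(n)}\}$ be the first $n$ samples, and put $\delta_n=\delta(X_n)$ and $d_n(x)=\operatorname{dist}(x,X_n)$. Let $z_n^*$ be the least cost of a feasible sample. The *optimality gap* is $\varepsilon_n=z_n^*-\min_{\mathcal G}f$.

**Problem 1.** Determine how fast $\delta_n$ and $\varepsilon_n$ tend to zero under SMGO-Δ.

We write $\mathcal B(x,r)$ for a closed ball. The letters $c,C$ denote positive constants that may depend on the problem and the run, and may change between occurrences. The notation $u\asymp v$ means $cv\le u\le Cv$ for all large values of the index.

## 3. The SMGO-Δ Algorithm

We recall the parts of [1] that the analysis uses.

### 3.1. Set Membership bounds

The estimate $\tilde\gamma$ is the larger of a constant $\underline\gamma>0$ and the steepest slope of $f$ between two samples. It defines
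$$\overline f(x)=\min_{a\in X_n}\big(f(a)+\tilde\gamma\|x-a\|\big),\qquad \underline f(x)=\max_{a\in X_n}\big(f(a)-\tilde\gamma\|x-a\|\big).$$
The quantities $\tilde\rho_s,\overline g_s,\underline g_s$ are defined likewise, and $\tilde g_s=(\overline g_s+\underline g_s)/2$.

### 3.2. Generation of candidate points

Fix an integer $B\ge2$. The *exit points* of $a\in\mathcal X$ are the last points of $\mathcal X$ on the $2D$ rays from $a$ in the coordinate directions $\pm e_i$. A *move* from a finite set $A$ produces a point
$$a+\tfrac jB(y-a),\qquad a\in A,\quad j\in\{1,\dots,B-1\}.$$
Here either $y\in A$ (a *segment move*) or $y$ is an exit point of $a$ (a *coordinate move*). For segment moves we follow the description in [1], whose displayed formula omits the subtraction of $a$.

Let $\Phi(A)$ consist of $A$ and the results of all moves. Repeated subdivision shows that, for $a$ and $y$ as above,
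$$a+jB^{-t}(y-a)\in\Phi^t(A),\qquad 0\le j<B^t. \tag{1}$$

The candidates at iteration $n$ are the unsampled points of $\Phi(X_n)\cup E_0$, where $E_0$ is a finite, possibly empty, initial set. The age $\tau_n(x)$ is the number of iterations since $x$ first became a candidate. Coinciding candidates are thus merged. Section 5.2 treats the alternative.

### 3.3. Exploitation and exploration

Once a feasible sample exists, the exploitation routine may propose a candidate or an additional point of a trust region. Given the risk parameter $\Delta\in[0,1]$ and $\alpha>0$, the proposal $x$ is sampled only if
$$\Delta\tilde g_s(x)+(1-\Delta)\underline g_s(x)\ge0\quad\forall s,\qquad \underline f(x)\le z_n^*-\alpha\tilde\gamma. \tag{2}$$
We use nothing else about this routine. The second inequality implies
$$\|x-a\|\ge\alpha\quad\text{for every feasible }a\in X_n. \tag{3}$$
At a sampled point the first inequality is equivalent to feasibility, so no point is sampled twice.

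If no proposal is accepted, the exploration routine samples a candidate maximizing
$$h_n(x)+k(\tau_n(x)),\qquad h_n=d_n\cdot\big((1-\Delta)w_\lambda+\Delta w_\pi w_g\big). \tag{4}$$
At each point, $w_\lambda$ is either $0$ or $\overline f-\underline f$, while $w_\pi=\sum_s(\overline g_s-\underline g_s)/\tilde\rho_s$ and $1\le w_g\le2^S$. Since $0\le\overline f-\underline f\le2\tilde\gamma d_n$, and similarly for $g_s$, we have
$$0\le h_n\le Hd_n^2,\qquad H=2\max(\gamma,\underline\gamma)+2^{S+1}S. \tag{5}$$

We call $x^{(1)}$, the points of $E_0$, and the additional trust-region points that get sampled the *seeds* of the run.

**Assumption 3.** The seeds lie in the interior of $\mathcal X$.

All samples then lie in the interior.

**Assumption 4.** There is $\phi>0$ such that $k(\tau+1)-k(\tau)\ge\phi$ for all $\tau$, and exploration is called infinitely often.

The first condition covers $k(\tau)=\phi\tau$ with any weight. The second is the hypothesis of Lemma 2 in [1], and the assertion of Lemma 1 there. By (3) and compactness, it holds automatically when $\mathcal G=\mathcal X$.

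## 4. Algorithm Analysis

Throughout this section, $A_0$ is a finite nonempty subset of the interior of $\mathcal X$, and
$$A_t=\Phi^t(A_0),\qquad N_t=|A_t|.$$
We estimate $\delta(A_t)$, show that the algorithm runs through such a sequence, and then estimate $N_t$.

### 4.1. Covering properties of the candidate points

Let $\Sigma(A)\subset\Phi(A)$ consist of $A$ and the results of segment moves. It has the same convex hull as $A$. Put
$$\mu(A)=\max_{y\in\operatorname{conv}A}\operatorname{dist}(y,A),\qquad \eta(A)=\max_{y\in\Phi(A)}\operatorname{dist}(y,A).$$
The first lemma is a standard use of Carathéodory's theorem. For even $B$, a sharper form of its second inequality is in [8].

**Lemma 1.** *Let $p$ be the least integer with $B^p\ge D+1$, and let $\theta=B^{-p}$. Then $\mu(\Sigma^p(A))\le(1-\theta)\mu(A)$ and $\mu(A)\le2BD\,\eta(A)$.*

*Proof.* Any $y\in\operatorname{conv}A$ is a convex combination of at most $D+1$ points of $A$. One of them, $a_0$, has weight at least $\theta$, so $y=\theta a_0+(1-\theta)y'$ with $y'\in\operatorname{conv}A$. Let $a\in A$ be nearest to $y'$, and set $y_j=a+B^{-j}(a_0-a)$. Then $y_p\in\Sigma^p(A)$ and $\|y-y_p\|\le(1-\theta)\mu(A)$. This is the first inequality.

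In $y_{j+1}=a+(y_j-a)/B$, replacing $y_j$ by its nearest point in $A$ gives a point of $\Phi(A)$. Hence
$$\operatorname{dist}(y_{j+1},A)\le\eta(A)+\operatorname{dist}(y_j,A)/B.$$
Since $y_0\in A$, we get $\operatorname{dist}(y_p,A)\le2\eta(A)$. Thus $\mu(A)\le(1-\theta)\mu(A)+2\eta(A)$, and the claim follows from $1/\theta\le BD$. ∎

Coordinate moves let us pass from the convex hull to the whole search set.

**Lemma 2.**

*(a) Every point of $A_t$ is at distance at least $cB^{-t}$ from $\partial\mathcal X$, and $\delta(A_t)\le Ce^{-ct}$. In particular, $\log(1/\delta(A_t))\asymp t$.*

*(b) If $\mathcal B(x_0,r)\subset\mathcal X\subset\mathcal B(x_0,R)$, then every finite $A\subset\mathcal X$ containing $x_0$ satisfies*
$$\delta(A)\le\Lambda\,\eta(A),\qquad \Lambda=28B^2D^{3/2}R/r.$$

*Proof.* If $\mathcal B(a,s)\subset\mathcal X$ and $x$ results from a move at $a$, then $\mathcal B(x,s/B)\subset\mathcal X$ by convexity. This gives the first claim.

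For the rest, translate so that $x_0=0$, taking any $x_0\in A_0$ and suitable $r,R$ in part (a). Put $\kappa=r/(4B\sqrt D)$ and $q=1-\kappa/R\in[7/8,1)$. For $0<s\le1$, call $A$ *$s$-fine* if every point of $(1-s)\mathcal X$ is within $\kappa s$ of $A$. Any set containing $0$ is $1$-fine, and an $s$-fine set has $\delta(A)\le2Rs$. We claim that
$$A\text{ is }s\text{-fine}\ \Longrightarrow\ (1-qs)\mathcal X\subset\operatorname{conv}\Phi(A). \tag{6}$$

Let $y\in(1-s)\mathcal X$, so that $\mathcal B(y,sr)\subset\mathcal X$. Its nearest point $a\in A$ satisfies $\mathcal B(a,sr/2)\subset\mathcal X$. The coordinate moves at $a$ therefore travel at least $sr/(2B)$ in all $2D$ directions. Their convex hull contains $\mathcal B(a,2\kappa s)\supset\mathcal B(y,\kappa s)$. Since $(1-qs)x=(1-s)x+\kappa sx/R$ and $\|x\|\le R$ on $\mathcal X$, (6) follows.

For (a), choose $J$ with $2R(1-\theta)^J\le\kappa q$. If $A$ is $s$-fine, then $\mu(\Phi(A))\le\delta(A)\le2Rs$. By Lemma 1 and (6), $\Sigma^{pJ}(\Phi(A))$ is $qs$-fine. Induction gives $\delta(A_{(pJ+1)j})\le2Rq^j$.

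For (b), since $\delta(A)>0$, there is $s=q^j$ such that $A$ is $s$-fine but not $qs$-fine. Every point of $\operatorname{conv}\Phi(A)$ is within $\eta(A)$ of $\operatorname{conv}A$, and hence within $3BD\,\eta(A)$ of $A$ by Lemma 1. So (6) forces $3BD\,\eta(A)>\kappa qs$, and
$$\delta(A)\le2Rs<\frac{6BDR}{\kappa q}\,\eta(A)\le\Lambda\,\eta(A).\qquad∎$$

Part (b) also shows that the candidate set is never empty.

### 4.2. Reduction to a queue

**Lemma 3.** *Under Assumptions 1 and 2, if $\delta_n\to0$, then only finitely many samples come from exploitation.*

*Proof.* Otherwise, a subsequence of the exploitation samples converges to some $y$. If $x$ is accepted at iteration $n$, then (2) and comparison with the nearest sample give
$$0\le\overline g_s(x)\le g_s(x)+(\rho_s+\tilde\rho_s)\delta_n.$$
The estimates $\tilde\rho_s$ are bounded, so $y\in\mathcal G$. By Assumption 2 and density, some feasible sample $a$ has $\|a-y\|<\alpha$. Late terms of the subsequence then contradict (3). ∎

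**Lemma 4.** *Under Assumptions 1–4, there is $n_0$ such that, with $A_0=X_{n_0}$, we have $X_{N_t}=A_t$ for all $t\ge0$.*

*Proof.* Suppose that a candidate created at iteration $b$ is never sampled. By (4) and (5), every later exploration selects a candidate created no later than $b+H(\operatorname{diam}\mathcal X)^2/\phi$. There are finitely many of these, which contradicts Assumption 4. So every candidate is sampled. By induction, so is every point of $\Phi^t(\{x^{(1)}\})$ for each $t$, and Lemma 2(a) gives $\delta_n\to0$.

By Lemma 3, we can choose $n_0$ such that exploitation has ended, $E_0\subset X_{n_0}$, and $H\delta_{n_0}^2<\phi$. From then on, one unit of age outweighs any difference in $h_n$, so an oldest candidate is always selected.

If $X_{N_t}=A_t$, the candidates at iteration $N_t$ are exactly $A_{t+1}\setminus A_t$. They are all sampled before any candidate created later. Hence $X_{N_{t+1}}=A_{t+1}$. ∎

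### 4.3. Number of generated points

Let $W_t$ be the $\mathbb Q$-linear span of the differences of points of $A_t$.

**Lemma 5.**

*(a) If $\dim_{\mathbb Q}W_t\ge\ell\ge1$, then $N_{t+j+\lceil\log_2\ell\rceil}\ge B^{j\ell}$ for all $j\ge0$.*

*(b) For every nonempty open $U\subset\mathcal X$, there are $a\in U$ and $J$ such that $a+B^{-J}(A_t-a)\subset A_{t+J}\cap U$ for all large $t$.*

*Proof.* (a) Choose $a_0,\dots,a_\ell\in A_t$ with the differences $a_i-a_0$ independent over $\mathbb Q$. By (1), $A_{t+j}$ contains $y_i=a_0+\lambda_i(a_i-a_0)$ for $B^j$ rational values of each $\lambda_i$. Merge $y_1,\dots,y_\ell$ along a fixed binary tree of height $\lceil\log_2\ell\rceil$, using the move $(y,y')\mapsto y+(y'-y)/B$. The result is $a_0+\sum_iw_i\lambda_i(a_i-a_0)$, with fixed positive rational weights $w_i$. Different choices of $(\lambda_i)$ give different points.

(b) By Lemma 2(a), some $a\in U$ belongs to $A_t$ for all large $t$. Take $J$ with $a+B^{-J}(\mathcal X-a)\subset U$ and apply (1). ∎

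We begin with the cube. Translations and rescalings of the coordinates commute with $\Phi$, so this case covers all boxes.

**Lemma 6.** *Let $\mathcal X=[0,1]^D$. Let $V_i$ be the $\mathbb Q$-span of $1$ and the $i$-th coordinates of the points of $A_0$, and let $\sigma=\sum_i\dim V_i$. Then $N_t\asymp B^{\sigma t}$ and $\delta(A_t)\asymp B^{-t/D}$. Moreover, for every nonempty set $I$ of coordinates,*
$$\min_{x\in A_t}\max_{i\in I}x_i\asymp B^{-t/|I|}. \tag{7}$$

*Proof.* The generators of $V_i$ generate a free abelian group of rank $\dim V_i$. Expand the $i$-th coordinates in a basis of this group. A move forms convex combinations of earlier $i$-th coordinates, $0$ and $1$, with weights in $B^{-1}\mathbb Z$. So the $\sigma$ coefficients of a point of $A_t$ are bounded uniformly in $t$ and lie in $B^{-t}\mathbb Z$. This gives $N_t\le CB^{\sigma t}$.

Conversely, $W_1$ contains $a_ie_i$ and $(1-a_i)e_i$ for all $a\in A_0$ and all $i$. Hence $\dim W_1\ge\sigma$, and Lemma 5(a) gives $N_t\ge cB^{\sigma t}$.

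By (1), $j$ applications of $\Phi$ bring one coordinate within $B^{-j}$ of any prescribed value, leaving the others unchanged. Treating the coordinates in turn gives the upper bounds on $\delta(A_t)$ and in (7).

For the lower bounds, consider $G(x)=\prod_{i\in I}x_i$. Since $\log G$ is concave, segment moves cannot reduce its minimum. A coordinate move changes at most one factor, and divides it by at most $B$. So $G\ge cB^{-t}$ on $A_t$, which proves (7). Taking all coordinates shows that the origin is at distance at least $cB^{-t/D}$ from $A_t$. ∎

Now let $\mathcal X=\{x:u_l^\top x\le v_l,\ l=1,\dots,M\}$ be a polytope, with one inequality per facet. Form the bipartite graph joining facet $l$ to coordinate $i$ whenever $u_{li}\ne0$. The *ratio* of a closed walk $i_0,l_1,i_1,\dots,l_p,i_p=i_0$ is
$$\prod_{j=1}^p\frac{u_{l_ji_{j-1}}}{u_{l_ji_j}}.$$
Ratios are unchanged by rescaling the inequalities or the coordinates. Let $\mathbb K_i$ be the field generated over $\mathbb Q$ by the ratios of closed walks starting at $i$, and define
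$$m=\max_i\ \operatorname{trdeg}_{\mathbb Q}\mathbb K_i. \tag{8}$$

**Lemma 7.** *On a polytope, $\log N_t\asymp t^{m+1}$.*

*Proof.* A coordinate move along $\pm e_i$ towards facet $l$ is the affine map
$$x\mapsto x+\frac jB\,\frac{v_l-u_l^\top x}{u_{li}}\,e_i. \tag{9}$$

*Upper bound.* If the graph is disconnected, $\mathcal X$ is a product of polytopes, one per component. In each factor, a move projects to a move or to the identity. It therefore suffices to treat a connected graph.

Rescale so that the entries $u_{li}$ on a spanning tree are $\pm1$. Every other nonzero entry is then, up to sign, the ratio of a closed walk from coordinate $1$. So $\mathbb K_1$ is the field generated by the entries. It is a finite extension of a field $\mathbb F=\mathbb Q(\omega)$, where $\omega$ is a tuple of at most $m$ algebraically independent numbers.

Let $V\subset\mathbb R$ be the $\mathbb K_1$-span of the $v_l$ and the coordinates of $A_0$. Then $V^D$ is a finite-dimensional $\mathbb F$-space, on which the finitely many maps (9) are $\mathbb F$-affine. Fix a basis. Let $Q\in\mathbb Z[\omega]$ be a nonzero multiple of $B$ that clears the denominators of these maps and of the points of $A_0$.

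By induction on $t\ge1$, for $x\in A_t$ the components of $Q^{t+1}x$ are integer polynomials in $\omega$. Their degrees are at most $Ct$, and the sums of the absolute values of their coefficients are at most $C^t$. Indeed, each step forms a bounded number of sums and of products with fixed polynomials. There are at most $(2C^t+1)^{(Ct+1)^m}$ such polynomials, so $\log N_t\le Ct^{m+1}$.

*Lower bound.* Suppose $u_{li}\ne0$. There is a nonempty open set $U\subset\mathcal X$ from which the ray in direction $\operatorname{sign}(u_{li})e_i$ exits through facet $l$. Given $x,y\in A_t$, transport them into $U$ by Lemma 5(b) and apply (9) with $j=1$. The two results differ by
$$B^{-J}\big(w-B^{-1}T_{li}w\big),\qquad w=x-y,\quad T_{li}w=\frac{u_l^\top w}{u_{li}}\,e_i.$$
Hence there is an integer $J'$ such that $T_{li}W_t\subset W_{t+J'}$ for all edges $(l,i)$ and all large $t$. Since $T_{li'}(be_i)=b\,(u_{li}/u_{li'})\,e_{i'}$, composing these maps along a closed walk from $i$ multiplies $be_i$ by the ratio of the walk.

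Take $i$ attaining (8), and closed walks from $i$ with algebraically independent ratios $\omega_1,\dots,\omega_m$. The space $W_1$ contains some $be_i\ne0$. Therefore $W_{Cj}$ contains all vectors $b\,\omega_1^{j_1}\cdots\omega_m^{j_m}e_i$ with $0\le j_1,\dots,j_m<j$, and has dimension at least $j^m$. Lemma 5(a) gives $N_{Cj}\ge B^{j^{m+1}}$ for a larger integer $C$. Since $N_t$ is increasing, the bound follows. ∎

Call $\mathcal X$ *curved* if $D\ge2$ and some nonempty relatively open subset of $\partial\mathcal X$ contains no line segment. For this case we use two published results.

- **Plünnecke–Ruzsa inequality** (see [13]). If $Y,Y'$ are finite nonempty subsets of an abelian group and $|Y'+Y|\le K|Y'|$, then $|iY-jY|\le K^{i+j}|Y'|$. Here $iY$ is the $i$-fold sumset.
- **Szemerédi–Trotter theorem for curves** [14]. Given $L$ points and $N$ simple plane curves, any two of which meet at most once, the number of incidences is $O(L^{2/3}N^{2/3}+L+N)$.

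**Lemma 8.** *On a curved set, $\log\log N_t\asymp t$.*

*Proof.* The upper bound follows from $N_{t+1}\le CN_t^2$. For the lower bound, let $P$ be the open piece of boundary without segments.

*Reduction to the plane.* Boundary points with a unique supporting hyperplane are dense in $\partial\mathcal X$, so $P$ contains one. It is an exit point of an interior point, along any coordinate in which its normal is nonzero. Exit points depend continuously on the interior point. So, by Lemma 2(a), some $a\in\bigcup_tA_t$ has an exit point in $P$.

Take a plane through $a$ spanned by this coordinate direction and one other. It cuts $\mathcal X$ in a curved planar set, and moves in the section are moves in $\mathcal X$. We may therefore assume $D=2$.

*Choice of an arc.* Each of the four axis-parallel supporting lines meets $P$ at most once. Take a point of $P$ on none of them. After reflections, it is the upper end of a vertical chord and the right end of a horizontal chord, both meeting the interior. Near it, the boundary is the graph $\Gamma$ of a strictly concave function. By continuity, there is a nonempty open $U\subset\mathcal X$ whose upward and rightward exit points all lie on $\Gamma$.

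*Expansion.* Let $t$ be large and put $N=N_t$. Lemma 5(b) gives $A'\subset A_{t+J}\cap U$ with $|A'|=N$. One of the two coordinates takes at least $\sqrt N$ values on $A'$. The exit points in the other direction form a set $Z\subset\Gamma$ with $|Z|\ge\sqrt N$.

By strict concavity, any two of the $N$ curves $a+\Gamma$, $a\in A'$, meet at most once. They have at least $N^{3/2}$ incidences with the points of $A'+Z$. The incidence theorem gives
$$|A'+Z|\ge cN^{5/4}. \tag{10}$$

Put $Y=A_{t+J+1}$, $Y'=\{(B-1)y:y\in Y\}$ and $K=N_{t+J+2}/N$. Dividing the points of $Y'+Y$ by $B$ gives points of $\Phi(Y)$. Hence $|Y'+Y|\le KN\le K|Y'|$.

If $z\in Z$ is the exit point of $a\in A'$, then $y=a+(z-a)/B\in Y$ and $z=By-(B-1)a$. So $A'+Z$ lies in the iterated sumset $(B+1)Y-(B-1)Y$, and
$$|A'+Z|\le K^{2B}|Y'|\le K^{2B+1}N.$$
Comparison with (10) yields
$$N_{t+J+2}\ge cN_t^{1+1/(8B+4)}.$$
Since $N_t\to\infty$, it follows that $\log N_t$ grows at least exponentially in $t$. ∎

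### 4.4. Convergence rates

The preceding lemmas now give the answer to Problem 1.

**Theorem 1.** *Let Assumptions 1–4 hold, with any $\Delta\in[0,1]$, $B\ge2$ and $\phi>0$.*

*(i) If $\mathcal X=[0,1]^D$, then*
$$\delta_n\asymp n^{-1/(\sigma D)},$$
*where $\sigma$ is defined as in Lemma 6 with the seeds in place of $A_0$. We have $D\le\sigma<\infty$, and rational seeds give $\delta_n\asymp n^{-1/D^2}$.*

*(ii) If $\mathcal X$ is a polytope and $m$ is given by (8), then*
$$\log(1/\delta_n)\asymp(\log n)^{1/(m+1)}.$$

*(iii) If $\mathcal X$ is curved, then*
$$\log(1/\delta_n)\asymp\log\log n.$$

*Proof.* Take $A_0$ from Lemma 4, and choose $t$ with $N_t\le n<N_{t+1}$. Then $A_t\subset X_n\subset A_{t+1}$.

In case (i), moves preserve the spaces $V_i$ generated by the seeds. So the seeds and $A_0$ have the same $\sigma$, and Lemma 6 gives $n\asymp B^{\sigma t}$ and $\delta_n\asymp B^{-t/D}$.

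In the other cases, $\log(1/\delta_n)\asymp t$ by Lemma 2(a). Lemmas 7 and 8 give $t\asymp(\log n)^{1/(m+1)}$ and $t\asymp\log\log n$, respectively. ∎

**Remark 1.** On a polytope, the rate is polynomial exactly when $m=0$. For a square rotated by $\vartheta\in(0,\pi/2)$, the ratios are the integer powers of $-\tan^2\vartheta$. One degree gives $m=0$. One radian gives $m=1$ by Lindemann's theorem, and the rate becomes $\exp(-\Theta(\sqrt{\log n}))$. For almost every choice of $M$ facet normals, the entries are algebraically independent and $m=(M-1)(D-1)$.

The same rates bound the optimality gap, and linear costs attain them.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) If $\mathcal G$ contains the convex hull of a global minimizer and a ball, then $\varepsilon_n\le C\delta_n$ for large $n$.*

*(b) Let $\mathcal G=\mathcal X$, and let $f$ be linear with $p\ge1$ nonzero coefficients. On the cube, $\varepsilon_n\asymp n^{-1/(\sigma p)}$. Parts (ii) and (iii) of Theorem 1 hold with $\varepsilon_n$ in place of $\delta_n$.*

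*Proof.* (a) Shrink the ball towards the minimizer until its radius is $\delta_n$. It then contains a sample, which is feasible and within $C\delta_n$ of the minimizer.

(b) On the cube, reflect coordinates so that the nonzero coefficients are positive, and let $I$ be their index set. The gap at $x$ is comparable to $\max_{i\in I}x_i$, so (7) applies.

In general, the gap at $x$ is at least $\|\nabla f\|\operatorname{dist}(x,\partial\mathcal X)$. With $t$ as in the previous proof, Lemma 2(a) and part (a) give $cB^{-t}\le\varepsilon_n\le Ce^{-ct}$. Lemmas 7 and 8 finish the proof. ∎

## 5. Extensions and Implementation Aspects

### 5.1. On restoring the optimal rate

By Lemma 2(b), a nearly most remote point is always available among the candidates. To make the algorithm select one, replace the merit in (4) by
$$h_n(x)+\phi\,d_n(x)^2,\qquad\phi>0. \tag{11}$$
The distance $d_n$ is already computed for $h_n$, so the complexity is unchanged. The final step below is the relaxed greedy packing argument of [7].

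**Theorem 3.** *Let Assumptions 1–3 hold, let exploration use (11), and let $\mathcal B(x^{(1)},r)\subset\mathcal X\subset\mathcal B(x^{(1)},R)$. If $n'\ge1$ of the first $n$ samples come from exploration, then*
$$\delta_n\le84\,B^2D^{3/2}\,\frac{R^2}{r}\sqrt{1+H/\phi}\ (n')^{-1/D}.$$
*If exploration is called infinitely often, then $\delta_n\asymp n^{-1/D}$. If the condition of Theorem 2(a) also holds, then $\varepsilon_n=O(n^{-1/D})$.*

*Proof.* Suppose exploration selects $x$ at iteration $j<n$. Comparing its merit with that of the most remote point of $\Phi(X_j)$, and using (5) and Lemma 2(b), we get
$$(H+\phi)\,d_j(x)^2\ge\phi\,\eta(X_j)^2\ge\phi\,\delta_n^2/\Lambda^2.$$
So the $n'$ exploration samples are pairwise at least $s=\delta_n/(\Lambda\sqrt{1+H/\phi})$ apart, and $s\le R$. The open balls of radius $s/2$ around them are disjoint and lie in $\mathcal B(x^{(1)},3R/2)$. Hence $n'\le(3R/s)^D$, which is the stated bound.

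If $n'\to\infty$, then $\delta_n\to0$, and Lemma 3 gives $n'=n-O(1)$. The reverse bound $\delta_n\ge cn^{-1/D}$ holds for any $n$ points, by volume. The proof of Theorem 2(a) applies unchanged. ∎

### 5.2. On repeated candidates

An implementation might store every generated candidate as a separate entry, and delete only the selected entry. The proof of Lemma 4 applies to entries, so the sampled locations again form $A_t$ at the end of round $t$. If that round ends at iteration $n_t$, the next one ends when all the $\Theta(n_t^2)$ entries created so far have been used. Thus $n_{t+1}\asymp n_t^2$ and $\log n_t\asymp2^t$.

Lemma 2(a) then gives $\delta_n=(\log n)^{-\Theta(1)}$ on every search set. On the cube, Lemma 6 gives
$$\delta_n\asymp(\log n)^{-(\log_2B)/D}.$$
Merging coinciding candidates is therefore essential for the polynomial rate in Theorem 1(i).

### 5.3. On the scope of the rates

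Theorems 1 and 2 are asymptotic statements in exact arithmetic, like the convergence theorem of [1]. Our proof guarantees the queue regime only once $H\delta_n^2<\phi$. With the default $\phi=10^{-6}$, the results do not conflict with the experiments in [1], which use at most 500 evaluations.

The lower bounds come from the boundary of $\mathcal X$. They concern problems in which a bound on the variables is active, as in the benchmarks G04 and T3 of [1]. We claim no lower bound on the gap for interior minimizers.

## 6. Conclusions

The age term eventually makes SMGO-Δ enumerate all points constructible in $t$ steps before it takes the next step. Accuracy improves geometrically in $t$, while the number of points grows exponentially, at an intermediate rate, or doubly exponentially, according to the search set. A smaller weight on the age does not remove this effect. A squared-distance term does, and gives the optimal order on every convex search set. The exact constants in the exponents for general polytopes and curved sets remain open.
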